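\documentclass[a4paper,12pt]{article}
\usepackage[boxed]{algorithm2e}
\usepackage[margin=2cm]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
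\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal convergence rates for relocated resolvent splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the choice of stepsizes alone makes relocated resolvent splitting an optimal method for minimizing a sum of convex functions. We assume that all terms but one have $\nu$-H\"older subgradients, $\nu\in[0,1]$, and that the sum has growth of order $p\geq1+\nu$. For every such pair $(\nu,p)$, we give stepsizes for which the last iterate matches, up to constants, a lower bound for linear-span proximal methods. No averaging, momentum or restarting is used. The result covers the Douglas--Rachford algorithm, ADMM and the Malitsky--Tam algorithm. On sharp Lipschitz problems, geometrically decaying stepsizes give the optimal linear rate, although linear convergence can fail for every stepsize sequence that stays away from zero. For the Douglas--Rachford algorithm, an adaptive rule attains this rate without knowing the sharpness constant. On smooth problems with quadratic growth, a constant stepsize gives the accelerated square-root rate.
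\end{abstract}

\section{Introduction}

Resolvent splitting methods solve the convex problem
\begin{equation}\label{eq:problem}
\min_{z\in\cH}\ F(z):=f_1(z)+\dots+f_N(z)
\end{equation}
on a real Hilbert space $\cH$ by taking one proximal step on each term per iteration. They iterate an operator $T_\gamma$ which depends on a stepsize $\gamma>0$. For $N=2$, the basic example is the \emph{Douglas--Rachford operator} \cite{LM}
\begin{equation}\label{eq:DRop}
T_\gamma=\Id-\prox_{\gamma f_1}+\prox_{\gamma f_2}(2\prox_{\gamma f_1}-\Id).
\end{equation}
The set $\Fix T_\gamma$ moves with $\gamma$. For this reason, Atenas, Bauschke, Dao and Tam \cite{ABDT} accompany each change of stepsize by a \emph{fixed-point relocator} $\cQ_{\delta\gets\gamma}$, which carries $\Fix T_\gamma$ onto $\Fix T_\delta$. This leads to the \emph{relocated fixed-point iteration}
\begin{equation}\label{eq:reloc}
\bx_{n+1}=\cQ_{\gamma_{n+1}\gets\gamma_n}T_{\gamma_n}\bx_n\quad\forall n\in\N.
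\end{equation}
For \eqref{eq:DRop}, it coincides with the non-stationary method of Lorenz and Tran-Dinh \cite{LT}, and with the alternating direction method of multipliers (ADMM) with a varying penalty.

Atenas, Simi and Tam \cite{AST} proved that \eqref{eq:reloc} converges linearly if the operators satisfy a linear error bound and $(\gamma_n)_{n\in\N}$ converges linearly to a positive limit. In that regime the method is asymptotically stationary, and the guaranteed rate is no better than for a constant stepsize. The results of \cite{ABDT,AST} thus say when changing the stepsize is harmless, and leave open how much can be gained from it. The conclusion of \cite{AST} asks about H\"older-type regularity, about adaptive rules that improve performance while retaining linear convergence, and about the general splittings of \cite{Tam}.

Several lines of work bear on these questions. When one term is strongly convex, stepsizes of order $1/n$ are known to accelerate splitting methods; see Chambolle and Pock \cite{CP} and Condat, Malinovsky and Richt\'arik \cite{CMR}. When one term is $\mu$-strongly convex and $L$-smooth, Giselsson and Boyd \cite{GB} showed that the Douglas--Rachford algorithm needs $O(\sqrt{L/\mu})$ iterations per digit of accuracy. Without strong convexity, the error bound approach of Pe\~na, Vera and Zuluaga \cite{PVZ}, which is used in \cite{AST}, gives $O(L/\mu)$.

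Under a growth condition on the objective alone, optimal rates are usually obtained by \emph{restarting} an accelerated or averaged method \cite{NN,RA,RG,ACN}; see \cite{AHLL} for a primal-dual counterpart. The work closest to ours is that of Xu, Liu, Lin and Yang \cite{XLLY}. For a Lipschitz term, they run ADMM in stages, pass the average of each stage to the next, and increase the penalty between stages. Their complexity has, up to logarithms, the order of our case $\nu=0$. A common practice, however, is simply to multiply the penalty by a fixed factor as the iteration proceeds. In their work on robust principal component analysis, Lin, Chen and Ma \cite[Theorems~2 and~3]{LCM} prove convergence for nonincreasing stepsizes with $\sum_n\gamma_n=+\infty$, and show that it can fail otherwise. They also report that geometric schedules often work if they are not too fast. For the subgradient method, such schedules are classical: Goffin \cite{Goffin} obtained $O(L^2/\mu^2)$ iterations per digit for $L$-Lipschitz, $\mu$-sharp functions.

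In this paper, we determine what the stepsizes in \eqref{eq:reloc} can achieve for problem \eqref{eq:problem}. Suppose that all terms but one have $\nu$-H\"older subgradients with constant $L$, and that $F-\min F\geq\mu\dist^p(\cdot,\argmin F)$ near the solution set. We give stepsizes for which the \emph{last} iterate yields a point within distance $\varepsilon$ of a solution after
\[
O\Bigl(\bigl(\tfrac L\mu\bigr)^{\frac1{1+\nu}}\log\tfrac1\varepsilon\Bigr)\quad\text{if }p=1+\nu,
\qquad
O\Bigl(\bigl(\tfrac L\mu\bigr)^{\frac1{1+\nu}}\varepsilon^{1-\frac p{1+\nu}}\Bigr)\quad\text{if }p>1+\nu
\]
iterations (Theorem~\ref{t:main}), and we prove a matching lower bound (Theorem~\ref{t:lower}). For sharp problems this means $O(L/\mu)$ iterations per digit with geometrically decaying stepsizes, in a class where the stepsizes allowed in \cite{ABDT,AST} need not give linear convergence at all (Proposition~\ref{p:necessary}). An adaptive rule achieves the same rate without knowledge of $\mu$ (Theorem~\ref{t:adaptive}). For smooth problems, we obtain the bound $O(\sqrt{L/\mu})$ from quadratic growth of the sum alone. As far as we know, these rates were not previously available for the unmodified iteration under these assumptions.

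Our analysis uses no error bound for $\Id-T_\gamma$. It rests on an estimate over a window of many iterations, in which the last iterate is compared with all earlier ones. Comparisons of this kind are a known device for subgradient methods \cite{SZ,ZG}, and were applied to the Douglas--Rachford method in \cite{LRVZ}. The additional point here is that the errors caused by splitting telescope when the comparisons are averaged.

Section~\ref{s:prelim} describes the class of splittings. Section~\ref{s:main} contains the upper and lower bounds. Section~\ref{s:DR} treats the Douglas--Rachford algorithm and the adaptive rule, Section~\ref{s:MT} treats the Malitsky--Tam algorithm, and Section~\ref{s:conclusion} lists some open questions.

\section{Preliminaries}\label{s:prelim}

Throughout, $N\geq2$ and $f_1,\dots,f_N\colon\cH\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. We write $\cP:=\argmin F$ and
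\[
\Phi(\bz):=\sum_{i=1}^Nf_i(z^i)\quad\forall\bz=(z^1,\dots,z^N)\in\cH^N.
\]
Real matrices act blockwise on powers of $\cH$. For a real vector $\mathbf v$ and $z\in\cH$, we set $\mathbf vz:=(v_1z,v_2z,\dots)$. The vector of ones is $\one$. We refer to \cite{BC} for standard facts of convex analysis.

We work with the following form of the frugal resolvent splittings studied in \cite{Ryu,MT,Tam,BCN}; compare \cite[Assumption~4.1]{ADT}.

\begin{assumption}[The splitting]\label{a:split}
The numbers $\theta,\sigma>0$ and the matrices $M\in\R^{(N-1)\times N}$ and $S\in\R^{N\times N}$ satisfy:
\begin{enumerate}[(i)]
\item $\ker M=\R\one$;
\item $S$ is lower triangular with positive diagonal, and $\one^\top S\one=0$;
\item $S+S^\top\succeq(\theta+\sigma)M^\top M$.
\end{enumerate}
\end{assumption}

This assumption is in force from now on. The letter $C$ denotes a positive constant which may change from line to line. Unless stated otherwise, it depends only on $(M,S,\theta,\sigma)$ and, once it has been introduced, on the growth exponent $p$.

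The matrix $M^\top$ is injective with range $\one^\perp$. Items (ii) and (iii) give $(S+S^\top)\one=0$. Hence there are a vector $\be\in\R^{N-1}$ and a matrix $G$ such that
\begin{equation}\label{eq:eG}
M^\top\be=S\one=-S^\top\one,\qquad GM\bz=\bz-\one z^1\quad\forall\bz\in\cH^N.
\end{equation}
Note that $\be\neq0$, because $(M^\top\be)_1=S_{11}>0$.

For $\gamma>0$ and $\bx\in\cH^{N-1}$, the inclusion $M^\top\bx\in S\bz+\gamma\partial\Phi(\bz)$ has a unique solution $\bz=Z_\gamma\bx$, computed successively from
\[
z^i=\prox_{\gamma f_i/S_{ii}}\Bigl(\tfrac1{S_{ii}}\bigl((M^\top\bx)^i-\textstyle\sum_{j<i}S_{ij}z^j\bigr)\Bigr),\qquad i=1,\dots,N.
\]
Since proximity operators are nonexpansive, $Z_\gamma$ is $C$-Lipschitz for every $\gamma$. We denote its first component by $Z^1_\gamma$, and define
\[
T_\gamma\bx:=\bx-\theta MZ_\gamma\bx,\qquad
\cQ_{\delta\gets\gamma}\bx:=\frac\delta\gamma\bx+\Bigl(1-\frac\delta\gamma\Bigr)\be Z^1_\gamma\bx.
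\]
Relocators of this form come from \cite{ABDT,ADT}. For a sequence generated by \eqref{eq:reloc}, we write
\[
\bz_n:=Z_{\gamma_n}\bx_n,\qquad\bd_n:=M\bz_n,\qquad\bw_n:=T_{\gamma_n}\bx_n=\bx_n-\theta\bd_n,\qquad\ba_n:=\bx_n-\be z^1_n,
\]
and we define $\bu_n\in\partial\Phi(\bz_n)$ by $M^\top\bx_n=S\bz_n+\gamma_n\bu_n$.

\begin{lemma}\label{l:step}
Let $n\in\N$ and $q_n:=\gamma_{n+1}/\gamma_n$. Then:
\begin{enumerate}[(i)]
\item\label{i:reloc} $z^1_{n+1}=Z^1_{\gamma_n}\bw_n$, and $\bx_{n+1}-\bw_n=(q_n-1)(\bw_n-\be z^1_{n+1})=(1-q_n^{-1})\ba_{n+1}$.
\item\label{i:ident} $M^\top\ba_n=\gamma_n\bu_n+SG\bd_n$ and $\gamma_n\sum_{i=1}^Nu^i_n=\be^\top\bd_n$.
\item\label{i:basic} For every $y\in\cH$,
\[
\|\bw_n-\be y\|^2+2\theta\gamma_n\langle\bu_n,\bz_n-\one y\rangle+\theta\sigma\|\bd_n\|^2\leq\|\bx_n-\be y\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(\ref{i:reloc})~Let $\zeta:=Z^1_{\gamma_n}\bw_n$, so that $\bx_{n+1}-\be\zeta=q_n(\bw_n-\be\zeta)$. Applying $M^\top$ and taking first components gives
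\[
(M^\top\bx_{n+1})^1-S_{11}\zeta=q_n\bigl((M^\top\bw_n)^1-S_{11}\zeta\bigr)\in\gamma_{n+1}\partial f_1(\zeta).
\]
Thus $\zeta=z^1_{n+1}$, and the two identities follow.

(\ref{i:ident})~By \eqref{eq:eG}, we have $M^\top\ba_n=\gamma_n\bu_n+S(\bz_n-\one z_n^1)$ and $\gamma_n\one^\top\bu_n=-\one^\top S\bz_n=\be^\top M\bz_n$.

(\ref{i:basic})~By \eqref{eq:eG} and Assumption~\ref{a:split}(iii),
\[
\gamma_n\langle\bu_n,\bz_n-\one y\rangle=\langle\bx_n-\be y,\bd_n\rangle-\langle S\bz_n,\bz_n\rangle\leq\langle\bx_n-\be y,\bd_n\rangle-\tfrac{\theta+\sigma}2\|\bd_n\|^2.
\]
Multiply by $2\theta$ and expand $\|\bw_n-\be y\|^2=\|\bx_n-\be y-\theta\bd_n\|^2$.
\end{proof}

By (\ref{i:reloc}), relocation costs no additional proximal step. Next, define the set of dual solutions
\[
\cD:=\{\bb\in\cH^{N-1}:M^\top\bb\in\partial\Phi(\one z)\text{ for some }z\in\cH\}.
\]
The second part of the following result explains the role of relocation: it allows us to move a dual solution to the origin for all stepsizes at once. The first part is well known for $N=2$; see \cite{PVZ,AST}.

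\begin{proposition}\label{p:normal}
Suppose $\cD\neq\emptyset$. Then $\cP\neq\emptyset$, and:
\begin{enumerate}[(i)]
\item $\Fix T_\gamma=\be\cP+\gamma\cD$, and this set is closed and convex.
\item Let $\bb\in\cD$. There are functions $\tilde f_i\geq0$, each differing from $f_i$ by a continuous affine function, such that $\sum_i\tilde f_i=F-\min F$ and the following holds. If $(\bx_n)_{n\in\N}$ satisfies \eqref{eq:reloc}, then $(\bx_n-\gamma_n\bb)_{n\in\N}$ satisfies \eqref{eq:reloc} for $\tilde f_1,\dots,\tilde f_N$, with the same points $\bz_n$ and with subgradients $\bu_n-M^\top\bb$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\bb\in\cD$ and $\bu:=M^\top\bb\in\partial\Phi(\one z)$. Put $\tilde f_i:=f_i-f_i(z)-\langle u^i,\cdot-z\rangle\geq0$. Since $\sum_iu^i=0$, we have $\sum_i\tilde f_i=F-F(z)$. Hence $z\in\cP$ and each $\tilde f_i$ vanishes on $\cP$. It follows that $M^\top\bb\in\partial\Phi(\one z')$ for every $z'\in\cP$. In particular, $\cD$ is convex.

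Now $\bx\in\Fix T_\gamma$ if and only if $Z_\gamma\bx=\one z'$ for some $z'$, that is, $M^\top(\bx-\be z')\in\gamma\partial\Phi(\one z')$. Together with continuity of $T_\gamma$, this proves (i). For (ii), the operators associated with the $\tilde f_i$ satisfy $\tilde Z_\gamma(\bx-\gamma\bb)=Z_\gamma\bx$. Therefore $\tilde T_\gamma(\bx-\gamma\bb)=T_\gamma\bx-\gamma\bb$ and $\tilde\cQ_{\delta\gets\gamma}(\bx-\gamma\bb)=\cQ_{\delta\gets\gamma}\bx-\delta\bb$.
\end{proof}

We call the problem \emph{normalized} if $\cP\neq\emptyset$ and every $f_i$ is nonnegative and vanishes on $\cP$. In this case we put
\[
D_n:=\dist(\bx_n,\be\cP),\qquad\Phi_n:=\Phi(\bz_n)\geq0.
\]
For $z^*\in\cP$, we then have $Z_\gamma(\be z^*)=\one z^*$ for all $\gamma$, and Lemma~\ref{l:step}(\ref{i:basic}) and convexity give
\begin{equation}\label{eq:fejer}
\|\bw_n-\be z^*\|^2+2\theta\gamma_n\Phi_n+\theta\sigma\|\bd_n\|^2\leq\|\bx_n-\be z^*\|^2.
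\end{equation}

Finally, let $\nu\in[0,1]$ and $L>0$. A continuous convex function $h\colon\cH\to\R$ is \emph{$(\nu,L)$-smooth} if
\[
\|u-u'\|\leq L\|z-z'\|^\nu\quad\forall(z,u),(z',u')\in\gra\partial h,
\]
where $0^0:=1$. Every $L$-Lipschitz convex function is $(0,2L)$-smooth. The property is unaffected by adding an affine function.

\begin{lemma}\label{l:holder}
Let $h\geq0$ be $(\nu,L)$-smooth and $u\in\partial h(z)$. Then, for all $t>0$ and $y\in\cH$,
\[
\|u\|\leq\frac{h(z)}t+Lt^\nu\qquad\text{and}\qquad h(y)\leq2h(z)+2L\|y-z\|^{1+\nu}.
\]
\end{lemma}
\begin{proof}
For $v\in\partial h(y)$, we have
\[
0\leq h(y)\leq h(z)+\langle v,y-z\rangle\leq h(z)+\langle u,y-z\rangle+L\|y-z\|^{1+\nu}.
\]
If $u\neq0$, the choice $y=z-tu/\|u\|$ gives the first inequality. Substituting it into the display with $t=\|y-z\|$ gives the second.
\end{proof}

\section{Optimal rates for relocated fixed-point iterations}\label{s:main}

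We begin with the window estimate. It requires neither smoothness nor growth. It says that the last iterate of a window makes definite progress as soon as the average over the window is near a solution and the scaled subgradients are small in the mean.

\begin{lemma}[Window estimate]\label{l:window}
Suppose the problem is normalized. Let $\ell\in\{1,\dots,N\}$, $n\in\N$, an integer $m\geq1$ and $r>0$ satisfy
\begin{equation}\label{eq:window}
D_n\leq r\qquad\text{and}\qquad\Bigl|\log\frac{\gamma_{k+1}}{\gamma_k}\Bigr|\leq\frac1m\quad\text{for }n\leq k<n+m.
\end{equation}
Define
\[
\bar\bz:=\frac1m\sum_{k=n}^{n+m-1}\bz_k,\qquad\alpha:=\frac1m\sum_{k=n}^{n+m-1}\sum_{i\neq\ell}\gamma_k\|u^i_k\|.
\]
Then:
\begin{enumerate}[(i)]
\item\label{i:apriori} $\|\bx_k-\bx_n\|\leq Cr$ for $n\leq k\leq n+m$, \ $\sum_{k=n}^{n+m-1}\gamma_k\Phi_k\leq Cr^2$, and $\|\bar z^i-\bar z^j\|\leq Cr/m$ for all $i,j$.
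\item\label{i:key} $\displaystyle D_{n+m}^2\leq\frac34r^2+Cr\Bigl(\alpha+\dist(\bar z^\ell,\cP)+\frac r{\sqrt m}\Bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $n=0$. Choose $z^*\in\cP$ with $\|\bx_0-\be z^*\|\leq r$. By \eqref{eq:window}, we have $|q_k^{\pm1}-1|\leq2/m$ for $k<m$, and $\gamma_k\leq3\gamma_j$ for $j,k\leq m$.

(\ref{i:apriori})~Lemma~\ref{l:step}(\ref{i:reloc}), the Lipschitz continuity of $Z_{\gamma_k}$ and \eqref{eq:fejer} give
\[
\|\bx_{k+1}-\bw_k\|\leq\frac Cm\|\bw_k-\be z^*\|\leq\frac Cm\|\bx_k-\be z^*\|.
\]
Thus $\|\bx_{k+1}-\be z^*\|\leq(1+C/m)\|\bx_k-\be z^*\|$. Consequently, all the points $\bx_k$, $\be z^i_k$ ($k\leq m$) and $\bw_k$ ($k<m$) lie within $Cr$ of $\be z^*$. In particular, $\|\ba_k\|\leq Cr$ and
\[
\Delta:=\sum_{k<m}\|\bx_{k+1}-\bw_k\|\leq Cr.
\]
It also follows that
\begin{equation}\label{eq:perturb}
\|\bx_{k+1}-\be y\|^2\leq\|\bw_k-\be y\|^2+Cr\|\bx_{k+1}-\bw_k\|\quad\forall y\in\{z^*,z^1_0,\dots,z^1_{m-1}\}.
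\end{equation}
Put $E:=2\theta\sum_{k<m}\gamma_k\Phi_k$. Summing \eqref{eq:fejer} and \eqref{eq:perturb} over $k<m$ yields
\begin{equation}\label{eq:A}
\|\bx_m-\be z^*\|^2+E+\theta\sigma\sum_{k<m}\|\bd_k\|^2\leq r^2+Cr\Delta\leq Cr^2.
\end{equation}
Since $\theta\bd_j=(\bx_j-\bx_{j+1})+(\bx_{j+1}-\bw_j)$, we also have
\begin{equation}\label{eq:telescope}
\Bigl\|\sum_{j=0}^k\bd_j\Bigr\|\leq Cr\quad\forall k<m.
\end{equation}
Hence $\|\bar\bz-\one\bar z^1\|=\|GM\bar\bz\|\leq Cr/m$, which completes the proof of (\ref{i:apriori}).

(\ref{i:key})~Let $\eta:=\alpha+r/\sqrt m$. By \eqref{eq:A} and the Cauchy--Schwarz inequality, $\frac1m\sum_{k<m}\|\bd_k\|\leq Cr/\sqrt m$. The second identity in Lemma~\ref{l:step}(\ref{i:ident}) bounds $\gamma_ku_k^\ell$ in terms of $\bd_k$ and the other components of $\gamma_k\bu_k$. The first then bounds $\ba_k$, because $M^\top$ is injective. Using also Lemma~\ref{l:step}(\ref{i:reloc}) and $\|\ba_m\|\leq Cr$, we obtain
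\begin{equation}\label{eq:eta}
\frac1m\sum_{k<m}\bigl(\gamma_k\|\bu_k\|+\|\ba_k\|\bigr)\leq C\eta,\qquad\Delta\leq\frac2m\sum_{k=1}^m\|\ba_k\|\leq C\eta.
\end{equation}

We now compare $\bx_m$ with the earlier points $z_j^1$. For $j\leq k<m$, convexity and $\Phi_k\geq0$ give
\[
\langle\bu_k,\bz_k-\one z^1_j\rangle=\langle\bu_k,\bz_k-\bz_j\rangle+\langle\bu_k,G\bd_j\rangle\geq-\Phi_j+\langle\bu_k,G\bd_j\rangle.
\]
Insert this in Lemma~\ref{l:step}(\ref{i:basic}) with $y=z^1_j$, apply \eqref{eq:perturb}, and sum over $k=j,\dots,m-1$. Since $\gamma_k\leq3\gamma_j$, the result is
\[
\|\bx_m-\be z^1_j\|^2\leq\|\ba_j\|^2+6\theta m\gamma_j\Phi_j-2\theta\sum_{k=j}^{m-1}\gamma_k\langle\bu_k,G\bd_j\rangle+Cr\Delta.
\]
We average these inequalities over $j<m$. After interchanging the order of summation, \eqref{eq:telescope} and \eqref{eq:eta} bound the inner products:
\[
\Bigl|\frac1m\sum_{j<m}\sum_{k=j}^{m-1}\gamma_k\langle\bu_k,G\bd_j\rangle\Bigr|
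=\Bigl|\frac1m\sum_{k<m}\gamma_k\Bigl\langle\bu_k,G\sum_{j=0}^k\bd_j\Bigr\rangle\Bigr|\leq Cr\eta.
\]
As $\|\ba_j\|^2\leq Cr\|\ba_j\|$, Jensen's inequality and \eqref{eq:eta} now give
\begin{equation}\label{eq:B}
\|\bx_m-\be\bar z^1\|^2\leq3E+Cr\eta.
\end{equation}
Adding three times the first inequality in \eqref{eq:A} to \eqref{eq:B} eliminates $E$:
\[
3\|\bx_m-\be z^*\|^2+\|\bx_m-\be\bar z^1\|^2\leq3r^2+Cr\eta.
\]
On the one hand, $D_m\leq\|\bx_m-\be z^*\|$. On the other hand, $D_m\leq\|\bx_m-\be\bar z^1\|+\|\be\|\dist(\bar z^1,\cP)$. Both of these summands are at most $Cr$, so $D_m^2\leq\|\bx_m-\be\bar z^1\|^2+Cr\dist(\bar z^1,\cP)$. Therefore
\[
4D_m^2\leq3r^2+Cr\bigl(\eta+\dist(\bar z^1,\cP)\bigr).
\]
Since $\|\bar z^1-\bar z^\ell\|\leq Cr/m$, the assertion follows.
\end{proof}

The next assumption allows us to control the two error terms in Lemma~\ref{l:window}(\ref{i:key}). One function, $f_\ell$, is unrestricted and may encode constraints.

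\begin{assumption}[Smoothness and growth]\label{a:problem}
The set $\cP$ is nonempty, and there are $\nu\in[0,1]$, $p\geq1+\nu$, constants $L,\mu,R>0$ and an index $\ell$ such that:
\begin{enumerate}[(i)]
\item $f_i$ is $(\nu,L)$-smooth for every $i\neq\ell$;
\item $F(z)-\min F\geq\mu\dist^p(z,\cP)$ whenever $\dist(z,\cP)\leq R$.
\end{enumerate}
\end{assumption}

Condition (ii) holds for some $p$, for example, when $\cH$ is finite dimensional and $F$ is semialgebraic and coercive; see \cite{BNPS}. Condition (i) and the sum rule \cite[Chapter~16]{BC} imply $\cD\neq\emptyset$. Moreover, $F$ is nondecreasing along the segment from the projection of $z$ onto $\cP$ to $z$. Hence (ii) implies
\begin{equation}\label{eq:growth}
F(z)-\min F\geq\mu\min\{\dist(z,\cP),R\}^p\quad\forall z\in\cH.
\end{equation}

\begin{lemma}\label{l:contract}
There is $c\in(0,1)$, depending only on the splitting and $p$, with the following property. Suppose the problem is normalized and satisfies Assumption~\ref{a:problem}. If \eqref{eq:window} holds with $r\leq R$ and $m\geq1/c$, and
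\begin{equation}\label{eq:range}
\frac{r^{2-p}}{c\mu m}\leq\gamma_n\leq\frac{c\,r^{1-\nu}m^\nu}L,
\end{equation}
then $D_{n+m}\leq\frac9{10}r$.
\end{lemma}
\begin{proof}
The upper bound in \eqref{eq:range} reads $\gamma_nL(r/m)^\nu\leq cr$. Apply the first inequality of Lemma~\ref{l:holder} with $t=r/(\sqrt c\,m)$. By Lemma~\ref{l:window}(\ref{i:apriori}),
\[
\alpha\leq\frac{\sqrt c}r\sum_{k=n}^{n+m-1}\gamma_k\Phi_k+3Nc^{-\nu/2}\gamma_nL\Bigl(\frac rm\Bigr)^\nu\leq C\sqrt c\,r.
\]
Next, the second inequality of Lemma~\ref{l:holder}, Jensen's inequality and Lemma~\ref{l:window}(\ref{i:apriori}) give
\[
F(\bar z^\ell)\leq2\Phi(\bar\bz)+2L\sum_{i\neq\ell}\|\bar z^i-\bar z^\ell\|^{1+\nu}
\leq\frac{Cr^2}{\gamma_nm}+CL\Bigl(\frac rm\Bigr)^{1+\nu}\leq\frac{Cr^2}{\gamma_nm}\leq Cc\,\mu r^p.
\]
The last two steps use the upper and the lower bound in \eqref{eq:range}, respectively. If $Cc<1$, then \eqref{eq:growth} yields $\dist(\bar z^\ell,\cP)\leq(Cc)^{1/p}r$. Thus Lemma~\ref{l:window}(\ref{i:key}) gives
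\[
D_{n+m}^2\leq\Bigl(\frac34+C\bigl(\sqrt c+c^{1/p}\bigr)\Bigr)r^2,
\]
where $C$ does not depend on $c$. For small $c$, the right-hand side is at most $\frac{81}{100}r^2$.
\end{proof}

To state the main result, define an exponent $s$, a condition number $\kappa$ and a rate function $\rho$ by
\begin{equation}\label{eq:rho}
s:=\frac p{1+\nu}-1,\qquad
\kappa:=\Bigl(\frac L\mu\Bigr)^{\frac1{1+\nu}}R^{-s},\qquad
\rho(t):=\begin{cases}R\exp(-t)&\text{if }s=0,\\R(1+st)^{-1/s}&\text{if }s>0.\end{cases}
\end{equation}
In both cases, $(\log\rho)'(t)=-1/(1+st)$ and $(R/\rho(t))^s=1+st$.

\begin{theorem}[Rate of convergence of relocated resolvent splitting]\label{t:main}
There are constants $C_0,C\geq1$, depending only on the splitting and $p$, with the following property. Suppose Assumption~\ref{a:problem} holds. Let $\tau\geq C_0$ and $\gamma_0$ satisfy
\begin{equation}\label{eq:gamma0}
\frac{C_0R^{2-p}}{\mu\tau}\leq\gamma_0\leq\frac{R^{1-\nu}\tau^\nu}{C_0L},
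\end{equation}
which is possible whenever $\tau\geq C_0^2\max\{1,\kappa\}$, and set
\begin{equation}\label{eq:schedule}
\gamma_n:=\gamma_0\Bigl(\frac{\rho(n/\tau)}R\Bigr)^{1-\frac{p\nu}{1+\nu}}\quad\forall n\in\N.
\end{equation}
Let $(\bx_n)_{n\in\N}$ satisfy \eqref{eq:reloc} with $\dist(\bx_0,\Fix T_{\gamma_0})\leq R$. Then there are $z\in\cP$ and $\bb\in\cD$ such that, for all $n\in\N$:
\begin{enumerate}[(i)]
\item $\dist(\bx_n,\Fix T_{\gamma_n})\leq\|\bx_n-\be z-\gamma_n\bb\|\leq C\rho(n/\tau)$.
\item $\|z^i_n-z\|\leq C\rho(n/\tau)$ for $i=1,\dots,N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The interval in \eqref{eq:gamma0} is nonempty exactly when $\tau^{1+\nu}\geq C_0^2\kappa^{1+\nu}$. Write the projection of $\bx_0$ onto $\Fix T_{\gamma_0}$ as $\be z^*+\gamma_0\bb$ with $z^*\in\cP$ and $\bb\in\cD$. By Proposition~\ref{p:normal}(ii), we may assume that the problem is normalized, $\bb=0$ and $D_0\leq R$.

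Let $c$ be given by Lemma~\ref{l:contract} and put $C_0:=20p/c$. Denote $r_n:=\rho(n/\tau)$ and $\tau_n:=\tau+sn=\tau(R/r_n)^s$. The exponent $\omega$ in \eqref{eq:schedule} satisfies
\[
\omega=2-p+s=1-\nu-s\nu,\qquad|\omega|\leq p.
\]
Multiplying \eqref{eq:gamma0} by $(r_n/R)^\omega$ therefore gives
\begin{equation}\label{eq:gamman}
\frac{C_0r_n^{2-p}}{\mu\tau_n}\leq\gamma_n\leq\frac{r_n^{1-\nu}\tau_n^\nu}{C_0L}\quad\forall n\in\N.
\end{equation}

Suppose $D_n\leq r_n$ for some $n$, and let $m:=\lfloor\tau_n/(10p)\rfloor$. Then $m\geq\tau_n/(20p)\geq1/c$, so \eqref{eq:gamman} implies \eqref{eq:range} with $r=r_n$. For $k\geq n$, we have $|\log(\gamma_{k+1}/\gamma_k)|\leq p/\tau_n\leq1/m$. Hence Lemma~\ref{l:contract} gives $D_{n+m}\leq\frac9{10}r_n$. Since $s\leq p$, we have $\tau_{n+m}\leq\frac{11}{10}\tau_n$, and so
\begin{equation}\label{eq:ratio}
\frac1{22p}\leq\frac m{\tau_{n+m}}\leq\log\frac{r_n}{r_{n+m}}\leq\frac m{\tau_n}\leq\frac1{10}.
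\end{equation}
As $\exp(-\frac1{10})\geq\frac9{10}$, it follows that $D_{n+m}\leq r_{n+m}$.

Starting from $n_0=0$, we obtain indices $n_0<n_1<\cdots$ with $D_{n_j}\leq r_{n_j}$. By Lemma~\ref{l:window}(\ref{i:apriori}), $\|\bx_k-\bx_{n_j}\|\leq Cr_{n_j}$ for $n_j\leq k\leq n_{j+1}$. By \eqref{eq:ratio}, $\sum_{i\geq j}r_{n_i}\leq Cr_{n_j}\leq Cr_k$ for the same $k$. Thus $(\bx_k)_{k\in\N}$ is a Cauchy sequence, and $\bx_k$ is within $Cr_k$ of its limit. Since $D_{n_j}\to0$, the limit is $\be z$ for some $z\in\cP$. This proves (i). Assertion (ii) follows because $Z_{\gamma_n}$ is $C$-Lipschitz and maps $\be z$ to $\one z$.
\end{proof}

\begin{remark}\label{r:table}
Every starting point is covered by Theorem~\ref{t:main}. By \eqref{eq:growth}, we may increase $R$, at the price of a smaller $\mu$, until $R>\dist(\bx_0,\be\cP)$. If $\gamma_0$ is the left endpoint in \eqref{eq:gamma0}, then $\dist(\bx_0,\Fix T_{\gamma_0})\leq R$ for all large $\tau$. When $\kappa\geq1$ and $\tau$ is of order $\kappa$, the main cases are as follows.
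\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Smoothness&Growth&Stepsizes&Distance to a solution\\\hline
$\nu=0$&$p=1$&geometrically decaying&$O\bigl(\exp(-n\mu/(CL))\bigr)$\\
$\nu=0$&$p>1$&of order $n^{-1/(p-1)}$&$O(n^{-1/(p-1)})$\\
$\nu=1$&$p=2$&constant&$O\bigl(\exp(-n\sqrt{\mu/L}/C)\bigr)$\\
$\nu=1$&$p>2$&linearly increasing&$O(n^{-2/(p-2)})$\\\hline
\end{tabular}
\end{center}
\end{remark}

In the first and third of these cases, the initial stepsize may be arbitrary.

\begin{corollary}[Geometric stepsizes for sharp problems]\label{c:sharp}
Suppose that all the $f_i$ but one are $L$-Lipschitz, $\cP\neq\emptyset$ and $F-\min F\geq\mu\dist(\cdot,\cP)$. Let $\bx_0\in\cH^{N-1}$, $d_0:=\dist(\bx_0,\be\cP)$ and $\gamma_0>0$. There is $C_1$, depending only on the splitting, such that if
\[
\gamma_n=\gamma_0\exp(-n/\tau)\quad\text{with}\quad\tau\geq C_1\Bigl(1+\frac L\mu+\frac{d_0}{\mu\gamma_0}\Bigr),
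\]
then $\|z^i_n-z\|\leq C(d_0+L\gamma_0)\exp(-n/\tau)$ for some $z\in\cP$ and all $i$ and $n$.
\end{corollary}
\begin{proof}
Assumption~\ref{a:problem} holds with $\nu=0$, $p=1$, constant $2L$ and any $R$. For $\bb\in\cD$, the components of $M^\top\bb$ sum to zero, and all but one have norm at most $L$. Hence $\|\bb\|\leq CL$. Apply Theorem~\ref{t:main} with $R:=d_0+\gamma_0\|\bb\|+2C_0L\gamma_0$.
\end{proof}

\begin{corollary}[Square-root rate under quadratic growth]\label{c:qg}
Suppose Assumption~\ref{a:problem} holds with $\nu=1$ and $p=2$. Let $\gamma>0$, $\dist(\bx_0,\Fix T_\gamma)\leq R$ and $\bx_{n+1}=T_\gamma\bx_n$ for all $n$. Then there is $\bx\in\Fix T_\gamma$ such that
\[
\|\bx_n-\bx\|\leq CR\exp(-n/\tau)\quad\forall n\in\N,\qquad\text{where }\tau:=C_0\max\Bigl\{1,\gamma L,\frac1{\gamma\mu}\Bigr\}.
\]
In particular, $\tau=C_0\max\{1,\sqrt{L/\mu}\}$ for $\gamma=1/\sqrt{\mu L}$.
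\end{corollary}
\begin{proof}
The schedule \eqref{eq:schedule} is constant, and \eqref{eq:gamma0} holds for this $\tau$.
\end{proof}

We now show that the rate $\rho(n/(C\kappa))$ in Theorem~\ref{t:main} cannot be improved, except for constants. A \emph{linear-span proximal method} started at $0$ makes a sequence of calls $\prox_{\gamma f_i}x$. In each call, $i$ and $\gamma$ are arbitrary and $x$ lies in the linear span of the previous answers. Its output lies in the span of all the answers. This allows any stepsize rule, relocation, momentum, averaging and restarting. The construction below adapts the chain quadratics of Nesterov \cite{Nesterov}, split into odd and even links as in \cite{WS}.

\begin{theorem}[Lower bound]\label{t:lower}
Let $\nu\in[0,1]$, $p\geq1+\nu$ and $L,\mu,R>0$ be such that $\kappa\geq16$, and let $n\geq1$. There are functions $f_1,f_2$ on $\cH=\ell^2$ which satisfy Assumption~\ref{a:problem}, with $\cP=\{z^*\}$, $\|z^*\|\leq R$ and $0\in\cD$, such that the output $z$ of every linear-span proximal method after $n$ calls satisfies
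\[
\|z-z^*\|\geq\tfrac12\rho(64n/\kappa).
\]
\end{theorem}
\begin{proof}
Put $v:=8n/\kappa$, $r:=\rho(v)/2$, $t:=\frac\kappa8(1+sv)\geq2$ and $q:=1-1/t$. By \eqref{eq:rho},
\begin{equation}\label{eq:t}
t^{1+\nu}=\Bigl(\frac\kappa8\Bigr)^{1+\nu}\Bigl(\frac R{2r}\Bigr)^{p-1-\nu}\leq\frac L{8\mu}(2r)^{1+\nu-p}.
\end{equation}
Let $z^*:=r\sqrt{1-q^2}\,(1,q,q^2,\dots)$, so that $\|z^*\|=r$. This point lies in both of the sets
\[
U:=\{\xi\in\ell^2:\xi_1=z^*_1,\ \xi_{2j+1}=q\xi_{2j}\ \forall j\geq1\},\qquad
V:=\{\xi\in\ell^2:\xi_{2j}=q\xi_{2j-1}\ \forall j\geq1\}.
\]
Let $f_1:=\frac L{2(1+\nu)}\dist^{1+\nu}(\cdot,U)$, and let $f_2$ be the indicator function of $\{\xi\in V:\|\xi\|\leq r\}$. Both are minimized at $z^*$, so $0\in\cD$.

The function $\frac1{1+\nu}\|\cdot\|^{1+\nu}$ is $(\nu,2)$-smooth. This is clear for $\nu=0$. For $\nu>0$ and $z,z'$ of fixed norms $a,b$, the squared distance between the gradients is affine in $\langle z,z'\rangle$, while $\|z-z'\|^{2\nu}$ is concave in it. So it suffices to check collinear points, for which $|a^\nu\pm b^\nu|\leq2|a\pm b|^\nu$. Since $\dist(\xi,U)$ is the norm of an orthogonal projection of $\xi-z^*$, it follows that $f_1$ is $(\nu,L)$-smooth.

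To verify growth, let $f_2(\xi)=0$ and $w:=\xi-z^*$, so that $w\in V$ and $\|w\|\leq2r$. With $B$ denoting the right shift,
\[
\dist^2(\xi,U)=w_1^2+\sum_{j\geq1}\frac{(w_{2j+1}-qw_{2j})^2}{1+q^2}\geq\frac12\|w-qBw\|^2\geq\frac{\|w\|^2}{2t^2}.
\]
By \eqref{eq:t}, we get $F(\xi)\geq\frac L8(\|w\|/t)^{1+\nu}\geq\mu\|w\|^p$.

Let $\cH_j$ be the span of the first $j$ coordinate vectors, with $\cH_0=\{0\}$. The projections $P_U$ and $P_V$ map $\cH_j$ into $\cH_{j+1}$. The point $\prox_{\gamma f_1}x$ lies on the segment $[x,P_Ux]$, and $\prox_{\gamma f_2}x$ is a multiple of $P_Vx$. Hence $z\in\cH_n$, and
\[
\|z-z^*\|\geq rq^n\geq r\exp(-2n/t)=\frac12\rho(v)\exp\Bigl(-\frac{2v}{1+sv}\Bigr).
\]
The result follows from
\[
\log\frac{\rho(v)}{\rho(8v)}=\int_v^{8v}\frac{d\lambda}{1+s\lambda}\geq\frac v{1+sv}\int_v^{8v}\frac{d\lambda}\lambda\geq\frac{2v}{1+sv}.\qedhere
\]
\end{proof}

\section{The relocated Douglas--Rachford algorithm}\label{s:DR}

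Let $N=2$, $\theta=\sigma=1$, $M=\begin{pmatrix}1&-1\end{pmatrix}$ and $S=\left(\begin{smallmatrix}1&0\\-2&1\end{smallmatrix}\right)$. Then $S+S^\top=2M^\top M$, so Assumption~\ref{a:split} holds, and $\be=1$. The operator $T_\gamma$ is \eqref{eq:DRop}, and $\cQ_{\delta\gets\gamma}$ is the relocator of \cite{ABDT}. Write $z_n:=z^1_n$, $y_n:=z^2_n$ and $u_n:=u^1_n$. Then $x_n=z_n+\gamma_nu_n$ and, by Lemma~\ref{l:step}(\ref{i:reloc}), iteration \eqref{eq:reloc} becomes
\begin{equation}\label{eq:ADMM}
\left\{\begin{aligned}
y_n&=\prox_{\gamma_nf_2}(z_n-\gamma_nu_n)\\
z_{n+1}&=\prox_{\gamma_nf_1}(y_n+\gamma_nu_n)\\
u_{n+1}&=u_n+(y_n-z_{n+1})/\gamma_n.
\end{aligned}\right.
\end{equation}
This is ADMM for minimizing $f_1(z)+f_2(y)$ subject to $y=z$, with penalty $1/\gamma_n$. All results of Section~\ref{s:main} apply to it, with constants depending only on $p$.

\begin{remark}
We compare these results with earlier ones.
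\begin{enumerate}[(i)]
\item For $f_1=\lambda\|\cdot\|_1$ and $f_2=\|X-\cdot\|_*$, where $X$ is a data matrix, \eqref{eq:ADMM} is \cite[Algorithm~5]{LCM} from its second iteration on. If the instance is sharp, Corollary~\ref{c:sharp} shows that the penalty may be multiplied forever by a fixed factor sufficiently close to one. The iterates then converge linearly to an exact solution, although $\sum_n\gamma_n<+\infty$.
\item Suppose that one function has an $L$-Lipschitz gradient and one subdifferential is $\mu$-strongly monotone relative to $\cP$. Then \cite[Lemma~4.2]{AST} and the proof of \cite[Theorem~3.7]{AST} give a bound of order $\max\{1,\gamma L,1/(\gamma\mu)\}^2$ iterations per digit. Corollary~\ref{c:qg} gives the square root of this bound, and requires growth only of the sum.
\item Relocation cannot be omitted from Theorem~\ref{t:main}. Take $f_1(z)=z$ and $f_2(z)=z^4-z$ on $\R$, with $\nu=1$ and $p=4$. The iteration $x_{n+1}=T_{\gamma_n}x_n$ satisfies $y_n-z_{n+1}=\gamma_{n+1}-\gamma_n$, which is a positive constant for the stepsizes \eqref{eq:schedule}.
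\end{enumerate}
\end{remark}

When $p=1+\nu<2$, Theorem~\ref{t:main} obtains linear convergence from stepsizes that tend to zero. The next result shows that it cannot be obtained from stepsizes that stay away from zero.

\begin{proposition}[Small stepsizes are necessary]\label{p:necessary}
For each $\nu\in[0,1)$, there is a problem on $\R$ satisfying Assumption~\ref{a:problem} with $p=1+\nu$ and $\cP=\{0\}$, for which the following holds. Whenever $\underline\gamma:=\inf_n\gamma_n>0$, there is a nonempty open interval of starting points $x_0$ for which $(z_n)_{n\in\N}$ does not converge $R$-linearly to $0$.
\end{proposition}
\begin{proof}
Let $f_1=f_2=f$, where $f$ is even and $f(0)=0$. If $\nu>0$, take $f'(z)=z^\nu$ for $z>0$ and put $(b,\beta):=(0,1/\nu)$. If $\nu=0$, take $f'(z)=1+\min\{\sqrt z,1\}$ for $z>0$ and put $(b,\beta):=(1,2)$. In both cases Assumption~\ref{a:problem} holds with $L=4$ and $\mu=1$, we have $\beta>1$, and $f'(t^\beta)=b+t$ for $t\in(0,1)$.

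Let $x_0=t_0^\beta+\gamma_0(b+t_0)$, where $t_0\in(0,1)$ and $t_0^{\beta-1}<\underline\gamma/4$. Suppose $z_n=t_n^\beta$ with $t_n\in(0,t_0]$, so that $u_n=b+t_n$. Then \eqref{eq:ADMM} gives $y_n=-\hat t_n^{\,\beta}$ and $z_{n+1}=t_{n+1}^\beta$, where $\hat t_n,t_{n+1}\in(0,t_n)$ solve
\[
\hat t_n^{\,\beta}+\gamma_n\hat t_n=\gamma_nt_n-t_n^\beta,\qquad t_{n+1}^\beta+\gamma_nt_{n+1}=\gamma_nt_n-\hat t_n^{\,\beta}.
\]
Hence $t_{n+1}\geq t_n(1-2t_n^{\beta-1}/\underline\gamma)$ for all $n$, and each factor is at least $1/2$. If $z_n\to0$ $R$-linearly, then $\sum_nt_n^{\beta-1}<+\infty$. This forces $\inf_nt_n>0$, a contradiction.
\end{proof}

The schedule in Corollary~\ref{c:sharp} requires a lower bound on $\mu$ and an upper bound on $d_0$, which are rarely available. Algorithm~\ref{alg:adaptive} needs neither. It halves the stepsize from one stage to the next and watches how far the iterate moves. A movement much larger than $L\gamma$ reveals that the stepsize has become too small. Occasional long stages ensure that such movement is eventually seen. The algorithm only selects stepsizes, so its iterates form a single sequence satisfying \eqref{eq:reloc}.

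\begin{algorithm}[!ht]
\caption{Adaptive relocated Douglas--Rachford algorithm.\label{alg:adaptive}}
\SetKwInOut{Input}{Input}
\Input{$x_0\in\cH$, $\gamma_0>0$, a Lipschitz constant $L$ of $f_1$, and a threshold $\Lambda\geq1$.}
Set $\bar\gamma:=\gamma_0$ and $m:=1$. A \emph{phase} consists of the following \emph{stages}.

\For{$j=0,1,2,\dots$}{
Step 1. Relocate the current point to the stepsize $\gamma:=2^{-j}\bar\gamma$, and call the result $x$.

Step 2. Starting from $x$, apply $T_\gamma$ a total of $jm$ times if $j\in\{1,2,4,8,\dots\}$, and $m$ times otherwise.

Step 3. The stage \emph{fails} if some point computed in Step 2 is farther than $\Lambda L\gamma$ from $x$. In that case, double $\bar\gamma$ if $j=0$, double $m$ if $j\geq1$, and begin a new phase from the current point.
}
\end{algorithm}

For the rest of this section, $f_1$ is $L$-Lipschitz, $\cP\neq\emptyset$, and $\delta\geq0$ and $\chi\geq2$ are numbers such that
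\begin{equation}\label{eq:EB}
\dist(z,\cP)\leq\delta+\frac\chi L\bigl(F(z)-\min F\bigr)\quad\forall z\in\cH.
\end{equation}
This is a form of the approximate sharpness of \cite{ACN}. For a $\mu$-sharp problem, it holds with $\chi=\max\{2,L/\mu\}$ and every $\delta\geq0$. Under Assumption~\ref{a:problem}(ii), convexity shows that it holds for every $\delta\in(0,R]$ with $\chi=\max\{2,L/(\mu\delta^{p-1})\}$.

In the analysis, we normalize the problem using some $b\in\cD$, which satisfies $\|b\|\leq L$. This changes neither $(z_n)_{n\in\N}$ nor the test in Step~3, and the normalized $f_1$ is $2L$-Lipschitz. Let $D$ denote the distance from the current normalized point to $\cP$. By \eqref{eq:fejer} and Lemma~\ref{l:step}(\ref{i:reloc}), we have two facts:
\begin{enumerate}[(a)]
\item\label{f:a} During Step~2, $D$ does not increase, and the iterates stay within $2\dist(x,\cP)$ of $x$.
\item\label{f:b} Relocating from $\gamma$ to $\gamma'$ moves the point by at most $2L|\gamma'-\gamma|$.
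\end{enumerate}

\begin{lemma}\label{l:stage}
There are an absolute constant $A\geq2$ and a constant $K\geq1$, depending only on $\Lambda$, such that every stage which has at least $K\chi$ iterations and does not fail ends with $D\leq A(L\gamma+\delta)$.
\end{lemma}
\begin{proof}
Number the points of the stage from $x_0=x$. Consider a block of $k$ iterations starting at $x_n$, and let $\bar z,\bar y$ be the averages of the two proximal points over the block. Since the stage does not fail, $k\|\bar z-\bar y\|=\|x_n-x_{n+k}\|\leq2\Lambda L\gamma$. Summing \eqref{eq:fejer}, with $z^*$ the projection of $x_n$ onto $\cP$, gives $\gamma\sum_{i=n}^{n+k-1}\Phi_i\leq D_n\|x_n-x_{n+k}\|$. Hence
\[
F(\bar y)\leq f_1(\bar z)+f_2(\bar y)+2L\|\bar z-\bar y\|\leq\frac{2\Lambda L}k(D_n+2L\gamma),
\]
and \eqref{eq:EB} yields
\begin{equation}\label{eq:block}
\dist(\bar y,\cP)\leq\delta+\frac{2\Lambda\chi}k(D_n+2L\gamma).
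\end{equation}

First let the block be the whole stage, and assume $K\geq4\Lambda$. As $y_i=x_{i+1}-\gamma u_i$, we have $\|\bar y-x_0\|\leq(\Lambda+2)L\gamma$. Thus \eqref{eq:block} gives $D_0\leq(\Lambda+3)L\gamma+\delta+D_0/2$, and so $D_0\leq8\Lambda(L\gamma+\delta)$.

Next take $k=\lceil A\Lambda\chi\rceil$ and suppose $D_n\geq A(L\gamma+\delta)$. Apply Lemma~\ref{l:window}(\ref{i:key}) with $\ell=2$ and $r=D_n$. Since $\alpha\leq2L\gamma$, \eqref{eq:block} gives
\[
D_{n+k}^2\leq\Bigl(\frac34+C\Bigl(\frac6A+\frac1{\sqrt A}\Bigr)\Bigr)D_n^2,
\]
where $C$ is absolute. Fix $A$ so large that this implies $D_{n+k}\leq\frac9{10}D_n$. Then $D\leq A(L\gamma+\delta)$ after at most $\lceil10\log(8\Lambda)\rceil$ blocks, and this bound persists by (\ref{f:a}). It remains to choose $K$ so that the stage contains that many blocks.
\end{proof}

\begin{theorem}[Rate of convergence of the adaptive algorithm]\label{t:adaptive}
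Suppose $f_1$ is $L$-Lipschitz, $\cP\neq\emptyset$ and \eqref{eq:EB} holds. Run Algorithm~\ref{alg:adaptive} with any $x_0$ and $\gamma_0$, and with $\Lambda\geq8A+4$. Then the following hold, with $C$ depending only on $\Lambda$.
\begin{enumerate}[(i)]
\item If $\delta>0$, then $\dist(z_n,\cP)\leq2A\delta$ for some $n\leq C\chi H$, where
\[
H:=\log\chi+\log\Bigl(2+\frac{\dist(x_0,\cP)}{L\gamma_0}\Bigr)+\log\Bigl(2+\frac{L\gamma_0}\delta\Bigr).
\]
\item If $\delta=0$, then there are finitely many phases, and $(z_n)_{n\in\N}$ and $(y_n)_{n\in\N}$ converge $R$-linearly to the same point of $\cP$, with rate $\exp(-1/(C\chi))$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\delta>0$, call a stage \emph{accurate} if it ends with $D\leq2A\delta$, and consider the run only up to the end of the first accurate stage. If $\delta=0$, consider the whole run. We first bound the number of failures.

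Suppose $m\geq K\chi$ and the run reaches a stage $j\geq1$ with stepsize $\gamma$. Stage $j-1$ did not fail, so by Lemma~\ref{l:stage} it ended with $D\leq A(2L\gamma+\delta)$. We have $\delta\leq2L\gamma$, since otherwise that stage would have been accurate. By (\ref{f:b}), stage $j$ starts with $D\leq(4A+2)L\gamma$, and by (\ref{f:a}) it does not fail. Therefore $m<2K\chi$ throughout, and the number $J_1$ of times that $m$ is doubled is at most $\log_2(2K\chi)$.

Let $t$ be the value of $D/(L\bar\gamma)$ after Step~1 of stage $0$ of a phase. In the first phase, $t\leq1+\dist(x_0,\cP)/(L\gamma_0)$. If a phase fails at a stage $j\geq1$, then the stepsize varies by at most $2\bar\gamma$ in total, including its return to $\bar\gamma$. By (\ref{f:a}) and (\ref{f:b}), the next value of $t$ is at most $t+4$. If a phase fails at stage $0$, then $t>\Lambda/2\geq6$ by (\ref{f:a}), and the next value is at most $(t+2)/2\leq\frac23t$ by (\ref{f:b}). So $\max\{t,4\}$ is multiplied by at most $2$ in the first case and by at most $2/3$ in the second. The number $J_2$ of times that $\bar\gamma$ is doubled thus satisfies
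\[
(3/2)^{J_2}\leq2^{J_1}\Bigl(1+\frac{\dist(x_0,\cP)}{L\gamma_0}\Bigr).
\]
We also note that, for $j\geq1$, stages $0,\dots,j$ of a phase take at most $4mj$ iterations.

(i)~We have $J_1+J_2\leq CH$ and $\bar\gamma\leq2^{J_2}\gamma_0$. Hence there is $j_0$ with $1\leq j_0\leq CH$ such that $L\gamma\leq\delta$ in every stage $j\geq j_0$. In a given phase, let $j$ be the least power of two with $j\geq\max\{j_0,K\chi/m\}$. If stage $j$ is reached, then by Lemma~\ref{l:stage} it fails or is accurate. So the phase contributes at most $4mj\leq8(mj_0+K\chi)$ iterations.

The phases that fail at stage $0$ contribute at most $2K\chi J_2$ iterations in total. There are at most $J_1+1$ other phases, and their values of $m$ are distinct powers of two below $2K\chi$. An accurate stage is therefore completed within $C\chi H$ iterations. By Lemma~\ref{l:step}(\ref{i:reloc}), the next $z_n$ is the image of its last point under $\prox_{\gamma f_1}$. This map is nonexpansive and, after normalization, fixes every point of $\cP$. Hence $\dist(z_n,\cP)\leq2A\delta$.

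(ii)~Since $J_1$ and $J_2$ are finite, there is a last phase, in which no stage fails. By Step~3 and (\ref{f:b}), its $j$th stage moves the point by at most $CL2^{-j}\bar\gamma$. Thus the normalized iterates converge, and during stage $j$ they are within $CL2^{-j}\bar\gamma$ of their limit. Lemma~\ref{l:stage}, applied to the stages $j=2^i$ for large $i$, shows that the limit lies in $\cP$. Stages $0,\dots,j$ take at most $8K\chi j$ iterations, which gives the rate. It passes to $(z_n,y_n)$ by the Lipschitz continuity of $Z_\gamma$.
\end{proof}

\begin{remark}
For sharp problems, the bound in Theorem~\ref{t:adaptive}(i) has the optimal leading term $(L/\mu)\log(1/\delta)$, and not knowing $\mu$ costs only an additive term. For $p>1$, the same algorithm reaches accuracy $O(\delta)$ within a logarithmic factor of the optimal $L/(\mu\delta^{p-1})$ iterations, without knowing $p$. The restart schemes of \cite{RG,ACN} also dispense with the growth constants. They do so by running several instances of a method and comparing objective values, neither of which is needed here.
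\end{remark}

\section{The relocated Malitsky--Tam algorithm}\label{s:MT}

Let $N\geq2$ and $\theta\in(0,1)$. The operator of Malitsky and Tam \cite{MT} is given by $(T_\gamma\bx)^i=x^i+\theta(z^{i+1}-z^i)$, where
\[
\left\{\begin{aligned}
z^1&=\prox_{\gamma f_1}x^1\\
z^i&=\prox_{\gamma f_i}(z^{i-1}+x^i-x^{i-1})&&\text{for }1<i<N\\
z^N&=\prox_{\gamma f_N}(z^1+z^{N-1}-x^{N-1}).
\end{aligned}\right.
\]
The relocator used for it in \cite{ABDT,AST} is $(\cQ_{\delta\gets\gamma}\bx)^i=\frac\delta\gamma x^i+(1-\frac\delta\gamma)\prox_{\gamma f_1}x^1$.

\begin{corollary}[Rate of convergence of the relocated Malitsky--Tam algorithm]\label{c:MT}
Theorem~\ref{t:main} and Corollaries~\ref{c:sharp} and~\ref{c:qg} hold for these operators, with $\be=\one$ and constants depending only on $N$, $\theta$ and $p$.
\end{corollary}
\begin{proof}
Define $(M\bz)^i:=z^i-z^{i+1}$ for $i<N$, and
\[
(S\bz)^1:=z^1,\qquad(S\bz)^i:=z^i-z^{i-1}\quad(1<i<N),\qquad(S\bz)^N:=z^N-z^{N-1}-z^1.
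\]
Then $2\langle S\bz,\bz\rangle=\|M\bz\|^2+\|z^1-z^N\|^2$, so Assumption~\ref{a:split} holds with $\sigma=1-\theta$. Moreover, $S\one=(1,0,\dots,0,-1)^\top=M^\top\one$, so $\be=\one$. With these choices, the operators of Section~\ref{s:prelim} are the ones displayed above.
\end{proof}

\begin{remark}
The linear rate in \cite[Corollary~5.5]{AST} requires $N-1$ Lipschitz operators, together with strong monotonicity either of all of them or of the remaining one. For subdifferentials, Corollary~\ref{c:MT} replaces strong monotonicity by quadratic growth of the sum. If the sum is sharp, it gives linear convergence when $N-1$ of the functions are Lipschitz, even if none is differentiable or strongly convex.
\end{remark}

\section{Conclusion}\label{s:conclusion}

We have shown that relocated resolvent splitting attains the optimal rate for convex problems with H\"older smoothness and H\"olderian growth, for the last iterate and through the choice of stepsizes alone. Apart from the case $p\nu=1+\nu$, the stepsizes we use tend to zero or to infinity, and so lie outside the convergence theory of \cite{ABDT,AST}. For sharp problems, an adaptive Douglas--Rachford algorithm attains the optimal linear rate from a Lipschitz constant only.

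Several questions remain. We have not computed the constants, and optimality is claimed only for a fixed splitting and a fixed $p$. The best dependence on $N$ may well differ between splittings. The adaptive rule is limited to two functions with $f_1$ Lipschitz, and a rule that also adapts to $\nu$ and $L$ would be of interest. Finally, the window estimate relies on function values, and we do not know which rates stepsizes alone can achieve for general monotone inclusions.

\end{document}
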